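\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\test}{\mathsf{test}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\pour}{\mathsf{pour}}
\newcommand{\pick}{\mathsf{pick}}
\allowdisplaybreaks

\begin{document}

\title{Minimizing Age of Information with Linear Soft Updates in Periodic Windows Is Undecidable for Eleven Identical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a receiver that follows $M$ identical sources through \emph{soft updates}: the age of a source falls at a constant rate $\alpha$ while the receiver attends to it, and grows at unit rate otherwise. Updates are allowed only inside windows that recur in every session, and their number and total duration per session are limited. The goal is to minimize the long-run average age. With instantaneous updates, round robin at the same instants in every session is optimal. We prove that with soft updates no algorithm solves the problem exactly: for every fixed $M\geq 11$ and every fixed rational $\alpha\geq 20M(M+1)$, it is undecidable whether a given average age can be achieved. Under the same condition on $\alpha$, eight sources suffice for an instance that has an optimal schedule but no optimal cyclic schedule. Both results follow from a universality theorem, by which the windows can make $3d+5$ sources simulate any compact rational piecewise affine relation in $d$ dimensions. The instances we construct are critically loaded, i.e., their windows offer exactly the update time needed to keep the ages bounded. On the positive side, whenever the optimal age is finite, a cyclic schedule within any $\epsilon>0$ of it can be computed.
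\end{abstract}

\section{Introduction}
We study a receiver that keeps track of several information sources and can attend to only one of them at a time. Freshness is measured by the age of information \cite{Kaul}. The updates are \emph{soft} in the sense of Bastopcu and Ulukus \cite{BU}: an update occupies a period of time, and the age falls while that period lasts. A reader catching up on several news feeds and a replica replaying several logs are examples.

For one source and a finite horizon, \cite{BU} shows that it is optimal to make all updates equally long. That paper ends by proposing the case where updates may take place only in prescribed time windows. Its examples show that windows change the form of the solution, and the general form is left open. We take up this question for sources that share a receiver whose windows recur, e.g., every day. The literature on instantaneous (hard) updates suggests a simple answer. There, serving the oldest source first is optimal in symmetric systems \cite{Kadota,Bedewy}, and cyclic schedules are a standard design tool in asymmetric ones \cite{Gamgam}, although scheduling under interference is NP-hard \cite{He}. One would therefore expect identical sources with soft updates to have an optimal cyclic schedule that can be computed.

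In this paper, we show that this is true for hard updates and false for soft updates, even arbitrarily fast ones. We use the linear decay model of \cite{BU} with $M$ identical sources, and we minimize the unweighted long-run average age. For every rational decay rate $\alpha\geq 20M(M+1)$, we prove the following:
\begin{itemize}
\item If $M\geq 11$, no algorithm decides whether the minimum age is at most a given rational number.
\item If $M\geq 8$, there is an instance whose minimum age is attained, but not by a cyclic schedule.
\item If $M\geq 14$, no algorithm decides whether an optimal cyclic schedule exists. Among instances that have one, the shortest optimal cycle has no computable bound.
\end{itemize}
All three follow from one theorem, which says that the windows alone can make the sources simulate an arbitrary compact rational piecewise affine relation. Our instances are critically loaded, and the results concern exact optimality. We complement them by showing that a finite minimum age can always be approximated to any precision by a cyclic schedule.

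The difference between the two kinds of updates is the following. A hard update erases the age of a source. A soft update that brings the age to zero takes a time proportional to that age, so it delays the next update in the same window by a proportional amount. In this way, one source hands a real number to another. We arrange the windows so that an optimal schedule has to perform these handovers exactly, and we build a computer from them.

Linearly decaying ages behave like the queue contents of a fluid polling system \cite{Hu}. Switched fluid systems can be chaotic under a given feedback rule \cite{Chase}, and the stability of a multiclass queueing network under a given priority rule is undecidable \cite{Gamarnik}. In our problem no rule is given, and the computation is forced by optimality. The closest optimization results concern constant-rate multi-mode systems. Without switching costs, these are solvable in polynomial time \cite{Alur}. With switching costs, \cite{Mousa} gives algorithms for a finite horizon, and for an infinite horizon in one dimension. Our last step uses known ingredients: Hooper's theorem on immortal Turing machines \cite{Hooper}, the encoding of such machines by piecewise affine maps \cite{Moore,Blondel}, and Kari's aperiodic map with slopes $2$ and $2/3$ \cite{Kari}. Our contribution is to realize these dynamics in age-optimal schedules.

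\section{System Model and the Problem}
Time is divided into \emph{sessions} of length $T$. We are given a nonempty set $\mathcal{W}\subset(0,T)$, which is a finite union of disjoint closed intervals of positive length. These intervals and their shifts by multiples of $T$ are the \emph{windows}. A \emph{schedule} is a sequence of update periods $[t_j,t_j']$ with disjoint interiors. Each period lies in a window and is assigned to one of $M$ sources. Each session contains at most $N\geq1$ periods, with total duration at most $T_c$. Periods of length zero have no effect, and we add or ignore them as convenient.

The age $a_i(t)$ of source $i$ follows the linear decay model of \cite{BU}:
\begin{align}
\frac{da_i(t)}{dt}=
\begin{cases}
-\alpha, & \text{source $i$ is being updated and } a_i(t)>0\\
0, & \text{source $i$ is being updated and } a_i(t)=0\\
1, & \text{otherwise}
\end{cases}
\end{align}
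Ages carry over from one session to the next. Throughout, we write
\begin{align}
R=\alpha+1, \qquad \kappa=\frac{\alpha}{\alpha+1}
\end{align}
If $C_i(t)$ is the update time given to source $i$ in $[0,t]$, then
\begin{align}
a_i(t)=\max\Big\{a_i(0)+t-RC_i(t),\ \max_{0\leq s\leq t}\big[t-s-R(C_i(t)-C_i(s))\big]\Big\} \label{age}
\end{align}
Thus, the ages are nondecreasing in the initial ages, and continuous in the initial ages and the endpoints of the periods.

Unless stated otherwise, $a_i(0)=0$. The average age of a schedule and the minimum age are
\begin{align}
\Delta=\limsup_{t\to\infty}\frac{1}{Mt}\int_0^t\sum_{i=1}^M a_i(s)\,ds, \qquad \Delta^*=\inf_{\text{schedules}}\Delta \label{problem}
\end{align}
An \emph{instance} consists of $M$, $\alpha$, $T$, $\mathcal{W}$, $N$ and $T_c$, all given by rational numbers. A schedule is \emph{cyclic with length $L$} if it repeats every $L$ sessions. By monotonicity in the initial ages, a schedule that becomes cyclic after a while is no better than its cyclic part.

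\section{Instantaneously Decaying Age Model} \label{sect:hard}
We first solve the problem with hard updates, as a point of comparison. Here, an update is an instant in a window at which one age is reset to zero. Each session has at most $N$ updates, several updates may share an instant, and $T_c$ plays no role. The following theorem shows that it is enough to design one session. The sorting step is a form of the non-crossing argument for ground states of particle chains \cite{Aubry}.

\begin{theorem} \label{thm:hard}
With hard updates, some optimal schedule uses the same $N$ instants in every session and serves the sources in round robin order. This schedule is cyclic with length $M$, and $\Delta^*$ is a rational number that can be computed exactly.
\end{theorem}
\begin{Proof}
Extra updates do no harm, so let each session have exactly $N$ updates. Denote their times by $t_1\leq t_2\leq\cdots$, with $t_j=0$ for $j\leq0$. For $t_j\leq t<t_{j+1}$, the total age is at least $\sum_{k=0}^{M-1}(t-t_{j-k})$, and round robin attains this bound. Under round robin, the integral of the total age over $n$ sessions is $\frac12\sum_{j=1}^{nN}(t_j-t_{j-M})^2+O(1)$.

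For $1\leq r\leq N$, write $t_{mN+r}=mT+s_{m,r}$, and write $r-M=r'-k_rN$ with $1\leq r'\leq N$. Up to $O(1)$, the integral equals
\begin{align}
\frac12\sum_{r=1}^N\sum_{m=0}^{n-1}\big(s_{m,r}-s_{m-k_r,r'}+k_rT\big)^2
\end{align}
where $m-k_r$ is taken modulo $n$. Sort each column of the array $(s_{m,r})$ to obtain $(s^*_{m,r})$. The rows remain nondecreasing. By the rearrangement inequality, the inner sum is at least $\sum_m(s^*_{m,r}-s^*_{m,r'}+k_rT)^2$. Hence,
\begin{align}
\Delta\geq\frac{1}{2MT}\ \min_{\substack{s_1\leq\dots\leq s_N\\ s_r\in\mathcal{W}}}\ \sum_{r=1}^N(s_r-s_{r'}+k_rT)^2
\end{align}
Repeating a minimizer in every session gives equality. Once each $s_r$ is assigned to a window, the minimization is a convex quadratic program with rational data, and there are finitely many assignments.
\end{Proof}

\section{Linearly Decaying Age Model} \label{sect:soft}
We now let $\alpha$ be finite. We first turn optimality into the requirement that no update time is wasted. We then build windows in which such a schedule executes a program, and write a program that follows a given relation.

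\subsection{The Optimal Solution Structure under Critical Load}
We call an instance \emph{critically loaded} if both $T_c$ and the total length of $\mathcal{W}$ equal $MT/R$. Let $w(t)$ be the window time in $[0,t]$. In such an instance, $g(t)=Mt-Rw(t)$ has period $T$. Its mean $\bar g$ is a computable rational number.

Define the \emph{loss} $\ell(t)$ as $R$ times the unused window time in $[0,t]$, plus $\alpha$ times the time in $[0,t]$ spent updating a source whose age is zero. Comparing derivatives gives
\begin{align}
\sum_{i=1}^M a_i(t)=\sum_{i=1}^M a_i(0)+g(t)+\ell(t) \label{conservation}
\end{align}
A schedule is \emph{lossless} from given initial ages if $\ell(t)=0$ for all $t$. This holds exactly when the schedule fills all windows and $a_i(0)+t-RC_i(t)$ is nonnegative at the end of every period of every source $i$. In that case, this expression equals $a_i(t)$ at all times.

By (\ref{conservation}), a loss is never recovered. The following lemma uses this to characterize optimality.

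\begin{lemma} \label{lem:loss}
Consider a critically loaded instance. Let $H\geq0$ and $q=(H+\bar g)/M$.
\begin{enumerate}
\item[(a)] If a schedule is lossless from initial ages with sum at most $H$, then it has $\Delta\leq q$ from zero initial ages.
\item[(b)] If $\Delta^*\leq q$, then some schedule is lossless from initial ages with sum at most $H$.
\item[(c)] If a cyclic schedule with length $L$ has $\Delta\leq q$, then it is lossless from initial ages with sum at most $H$ for which the ages have period $LT$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Part (a) follows from (\ref{conservation}) and monotonicity in the initial ages.

From zero initial ages, (\ref{conservation}) gives $\Delta=(\ell(\infty)+\bar g)/M$. For (b), take for each integer $k\geq1$ a schedule with $\ell(\infty)\leq H+1/k$. Delete its initial sessions until the remaining loss is at most $1/k$. What remains starts from ages with sum at most $H+1/k$. Each session is described by $N$ source labels and $2N$ endpoints, which range over a compact set. Along a diagonal subsequence, the initial ages and every session converge. By (\ref{age}), the ages converge at every time, and by (\ref{conservation}), the limit is lossless.

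For (c), start from zero. By monotonicity, the age vectors at times $nLT$ are nondecreasing in $n$, and their sums are at most $\ell(\infty)\leq H$. They therefore converge to a vector that is reproduced after $L$ sessions. From this vector, (\ref{conservation}) gives zero loss in every cycle.
\end{Proof}

\subsection{Windows That Execute a Program}
Consider $M$ real \emph{registers} $x_1,\dots,x_M$ and the following instructions, where $k\neq l$, and $b$ and $\gamma>0$ are rational:
\begin{itemize}
\item $\test(k,b)$: require $x_k\geq b$.
\item $\move(k,l)$: choose any real $z$, subtract it from $x_k$, and add it to $x_l$.
\item $\pour(k,l)$: do the same, with a real $z$ that satisfies $\kappa z\leq x_k$.
\item $\pick(k,\gamma)$: add $\gamma$ to $x_k$, and subtract $\gamma$ from a freely chosen register, possibly $x_k$.
\end{itemize}
A \emph{program} is a finite list of instructions. An \emph{execution} goes through the list once, making choices so that all requirements hold. A \emph{run} is an infinite sequence of executions, each starting where the previous one ended. Every instruction preserves the sum of the registers, which we denote by $S$.

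The next lemma stores the registers as small deviations of the ages from nominal values. The windows carry no source labels, so the main task is to show that a lossless schedule cannot give a window to the wrong source.

\begin{lemma} \label{lem:windows}
Let $M\geq2$, and let $\alpha\geq20M(M+1)$ be rational. Given a program and a rational $B>0$ that bounds its constants $|b|$ and $\gamma$, one can compute a critically loaded instance and a rational $\delta>0$ with the following properties, where $x(n)$ is defined by
\begin{align}
a_i(nT)=2i+\delta x_i(n) \label{encoding}
\end{align}
\begin{enumerate}
\item[(a)] For every run with $S=0$ whose registers stay in $[-B,B]$, there is a lossless schedule for which $x(n)$ is the register vector after $n$ executions. If the run repeats after $L$ executions, the schedule is cyclic with length $L$.
\item[(b)] If a schedule is lossless from initial ages with sum at most $M(M+1)$, then, after renumbering the sources, $x(1),x(2),\dots$ are the register vectors between the executions of a run, and $\delta S=\sum_i a_i(0)-M(M+1)\leq0$.
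\end{enumerate}
\end{lemma}
\begin{Proof}
Let
\begin{align}
\eta=\frac{M(M+1)}{R}<\frac1{20}, \qquad \delta=\frac{1}{2MRB}
\end{align}
so that $M\delta B\leq\eta$.

\emph{Construction.} A session consists of \emph{rounds} of length $R$. Each instruction gets a plain round followed by a main round, and one more plain round ends the session. Each round has nominal ages $h_i$ and floors $b_i$. A superscript $-$ refers to the preceding round, taken cyclically. In a round that ends at time $\tau$, \emph{position $i$} is the interval with
\begin{align}
\text{length } c_i=1+\frac{h_i^--h_i}{R}, \qquad \text{right endpoint } \tau-h_i-\delta b_i \label{position}
\end{align}
By default, $h_i=2i$, $b_i=-B$, and each position is a window. The exceptions are as follows.
\begin{itemize}
\item For $\test(k,b)$, the main round has $b_k=b$.
\item For $\pick(k,\gamma)$, position $k$ of the main round is shortened by $\delta\gamma/R$ at its left end. A \emph{short window} of length $\delta\gamma/R$ is added, starting at time $\tau-R+1$.
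\item For $\move(k,l)$ and $\pour(k,l)$, the nominal ages of the plain round are a permutation of $2,4,\dots,2M$ with $h_k=2M$ and $h_l=2M-2$. The main round keeps them, except that $h_k=2M-1+\delta(b_l-b_k)$. In the main round of a $\pour$, we set $b_k=0$. In both cases, position $k$ of the main round ends where position $l$ begins, and we merge them into a \emph{double window}.
\end{itemize}
In each round, the nominal ages lie in $[2,2M]$, differ from each other by at least $1/2$, and sum to at most $M(M+1)$. Every position has length in $[1-\eta,1+\eta]$. The windows are therefore disjoint and interior to their rounds. Their total length in a round is $M+\sum_i(h_i^--h_i)/R$, which sums to $MT/R$ over a session. We take $T_c=MT/R$, and we take $N$ to be the number of windows in a session, with double windows counted twice.

\emph{Part (a).} Start from (\ref{encoding}) and give position $i$ to source $i$. Give each short window to the source whose register is chosen by the $\pick$. For a $\move$ or $\pour$ with amount $z$, delay the boundary inside the double window by $\delta z/R$. This is possible since $|z|\leq2B$.

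We evaluate the lossless expression $a_i(0)+t-RC_i(t)$. It changes by $R-Rc$ in a round in which source $i$ gets update time $c$. By (\ref{position}) and induction, it equals $h_i+\delta x_i$ at the end of every round, where $x$ is the current register vector. At the end of the period in position $i$, it equals
\begin{align}
\delta(x_i-b_i) \label{slack1}
\end{align}
except at the end of the first period of a double window, where it equals
\begin{align}
\delta(x_k^--\kappa z-b_k) \label{slack2}
\end{align}
The quantity (\ref{slack1}) is nonnegative because the tests hold and $x_i\geq-B$. For a $\pour$, (\ref{slack2}) is nonnegative by definition. For a $\move$, it is nonnegative because $x_k^--\kappa z$ lies between $x_k^-$ and $x_k$. At the end of a short window, the expression is at least $3-2\delta B>0$. Thus, the schedule is lossless.

\emph{Part (b).} At the end of every round, the total age is $\sum_ih_i+\delta S\leq M(M+1)$. The same bound holds at time zero. Hence, each source gets update time in $[1-\eta,1+\eta]$ in each round.

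All windows are filled. A double window has length at least $2-2\eta>1+\eta$, so it contains at least two periods. By the choice of $N$, it contains exactly two, and every other window contains exactly one. The $M$ periods of a round outside the short window each have length at least $1-3\eta>(1+\eta)/2$. They therefore belong to $M$ different sources. Let $\phi(i)$ be the source in position $i$, where the first and second periods of a double window count as positions $k$ and $l$.

Let $e_i=a_{\phi(i)}(\tau)-h_i$, so that $\sum_ie_i=\delta S\leq0$. The age of a source is at least the time since its last period ended, and so $e_i\geq-\delta B$. The only exception is the first period of a double window. Its length is at most $1+\eta\leq c_k+2\eta$, which gives $e_k\geq-\delta B-2\eta$. Consequently,
\begin{align}
|e_i|\leq3\eta \ \text{ in every round}, \qquad |e_i|\leq M\delta B \ \text{ in plain rounds} \label{errors}
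\end{align}

We claim that $\phi=\phi^-$ in every round after the first. Suppose that position $i$ is not part of a double window and that $\phi(i)=\phi^-(j)$. The update time of this source in the round is within $\delta B/R$ of $c_i$. By (\ref{position}) and (\ref{errors}),
\begin{align}
|h_j^--h_i^-|\leq|e_i|+|e_j^-|+\delta B\leq7\eta<\tfrac12
\end{align}
and so $j=i$. A double window is thus shared by $\phi^-(k)$ and $\phi^-(l)$. Write the length of its first period as $c_k+\delta z/R$, and suppose that $\phi^-(l)$ goes first. Since $h_k^--h_l^-=2$, the ages at the ends of the two periods are
\begin{align}
-2+e_l^--\kappa\delta z-\delta b_k\geq0, \qquad 2+e_k^-+\delta z-\delta b_l\geq0
\end{align}
Add $\kappa$ times the second inequality to the first. The preceding round is plain and $1-\kappa=1/R$, so we obtain
\begin{align}
\frac2R\leq2(M+1)\delta B=\frac{M+1}{MR}
\end{align}
This is false for $M\geq2$, which proves the claim.

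Number the sources so that $\phi$ is the identity, and put $x_i=e_i/\delta$. The schedule now has the form used in part (a). Plain rounds leave $x$ unchanged, and main rounds change it as their instructions prescribe. The requirements of $\test$ and $\pour$ hold because (\ref{slack1}) and (\ref{slack2}) are ages, and hence nonnegative.
\end{Proof}

\subsection{Programs That Follow a Piecewise Affine Relation}
By a \emph{relation in dimension $d$}, we mean a nonempty finite union $F\subset\mathbb{R}^d\times\mathbb{R}^d$ of bounded polyhedra, each given by non-strict linear inequalities with rational coefficients. An \emph{orbit} is an infinite sequence $v(0),v(1),\dots$ with $(v(n),v(n+1))\in F$ for all $n$. It has period $L$ if $v(n+L)=v(n)$ for all $n$.

Let $M\geq3d+5$. We name the registers as follows:
\begin{itemize}
\item a \emph{pivot} $P$;
\item \emph{keepers} $K_0,K_1,\dots,K_d$;
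\item \emph{working registers} $G,X_1,\dots,X_d,Y_1,\dots,Y_d,Z_1,Z_2$, together with any registers left over.
\end{itemize}
We use the same symbol for a register and its content. The \emph{code} of $v\in\mathbb{R}^d$ is the register vector with $X_i=v_i$, $G=-\sum_iv_i$, and zeros elsewhere.

The instructions impose only inequalities. To obtain equalities, we use a \emph{sweep} of a set $\mathcal{A}$ of registers other than $P$. It consists of $\test(P,0)$, then $\pour(A,P)$ for each $A\in\mathcal{A}$, and then $\test(P,0)$ again.

\begin{lemma} \label{lem:sweep}
Let $p$ be the content of $P$, and $s$ the sum over $\mathcal{A}$, at the start of a sweep. If the sweep is completed, then $p+s\geq0$. If it is completed and $p+s\leq0$, then $p=s=0$, and each $\pour(A,P)$ adds $A/\kappa$ to $P$ and replaces $A$ by $-A/\alpha$. Conversely, if $p=s=0$, the sweep can be completed, and it ends with $P=0$.
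\end{lemma}
\begin{Proof}
Let $z_A\leq A/\kappa$ be the amounts poured. The two tests give $p\geq0$ and
\begin{align}
0\leq\kappa\Big(p+\sum_{A\in\mathcal{A}}z_A\Big)\leq\kappa p+s\leq p+s
\end{align}
If $p+s\leq0$, all of these are equalities. Hence, $p=s=0$ and $z_A=A/\kappa$, and $A-A/\kappa=-A/\alpha$. The same choice of $z_A$ proves the converse.
\end{Proof}

A sweep lets us read partial sums in the pivot, but it shrinks the registers that it reads. Our program therefore guesses the next point of the orbit in two copies. It uses up one copy to verify the guess, while the keepers hold the other:
\begin{enumerate}
\item[1.] Apply $\move(Y_i,K_i)$ for $1\leq i\leq d$, and $\move(G,K_0)$.
\item[2.] Verify the guess. This step is specified in Lemma~\ref{lem:verify}. It begins with a sweep of the working registers. It consists of such sweeps, tests, moves between working registers, and instructions $\pick(Z,\gamma)$ with $Z\in\{Z_1,Z_2\}$.
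\item[3.] Apply $\move(A,G)$ for every working register $A\neq G$, and then $\test(A,0)$ for every working register $A$. Sweep the keepers.
\item[4.] Apply $\move(K_i,X_i)$ for $1\leq i\leq d$, and $\move(K_0,G)$. Apply $\test(K_i,0)$ for $0\leq i\leq d$. Sweep the working registers.
\end{enumerate}
Let $\sigma$ denote the sum of the pivot and the working registers. The following lemma shows that $S\leq0$ leaves no slack anywhere in this program.

\begin{lemma} \label{lem:exact}
Every execution with $S\leq0$ has $S=0$. Throughout Step 2, $\sigma=0$ and the keepers do not change. The execution ends in the code of the vector $v'$ with $v_i'=\alpha^{-2}K_i$, where $K_i$ is taken after Step 1.
\end{lemma}
\begin{Proof}
By Lemma~\ref{lem:sweep}, $\sigma\geq0$ at the start of Step 2. During Step 2, $\sigma$ changes only if a $\pick$ subtracts from a keeper, and then it increases. Let $\sigma'\geq0$ be its final value.

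At the sweep in Step 3, the working registers are nonnegative, so $p\leq\sigma'$. The keepers sum to $s=S-\sigma'$. Hence, $p+s\leq S\leq0$, and Lemma~\ref{lem:sweep} gives $p=s=0$. Thus, $\sigma'=S$, and both are zero. This proves the first two claims. It also shows that all working registers are zero at this sweep, which multiplies the keepers by $-1/\alpha$.

At the sweep in Step 4, the keepers are nonnegative, so again $p+s\leq0$ and $p=s=0$. The keepers therefore sum to zero, and each of them is zero. Thus, the moves of Step 4 transferred their entire contents. The sweep multiplies these contents by $-1/\alpha$ once more, which gives the code of $v'$.
\end{Proof}

Next, we fill in Step 2.

\begin{lemma} \label{lem:verify}
From a relation $F$, one can compute Step 2 so that some execution leads from the code of $v$ to the code of $v'$ if and only if $(v,v')\in F$. One can also compute a bound $B$ such that, for every $(v,v')\in F$, this execution can be chosen with all registers in $[-B,B]$.
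\end{lemma}
\begin{Proof}
Consider an execution from the code of $v$ to the code of $v'$. By Lemma~\ref{lem:exact}, Step 2 starts with $X_i=v_i$ and $Y_i=-\alpha^2v_i'$, and it has $\sigma=0$ throughout. Every sweep in Step 2 therefore acts as in Lemma~\ref{lem:sweep}. We use sweeps in pairs. After $m$ pairs, we call $\alpha^{2m}$ times the content of a register its \emph{value}. A pair of sweeps then leaves the values of the working registers unchanged. We build four operations.

\emph{Checks.} Let $I$ be a set of working registers whose values sum to $y$. Perform two sweeps, each pouring the registers of $I$ first. Immediately after these pours, the pivot holds $\alpha^{-2m}y/\kappa$ in the first sweep and $-\alpha^{-2m-1}y/\kappa$ in the second. Testing the pivot at these moments imposes any rational lower and upper bounds on $y$. Either bound may be omitted.

\emph{Arithmetic.} Let $Z\in\{Z_1,Z_2\}$, and let $I$ contain $Z$ but not $G$. Apply $\move(Z,G)$, and check that the values in $I$ sum to a rational constant $\lambda$. This sets the value of $Z$ to $\lambda$ minus the other values in $I$, and changes only $Z$ and $G$. In particular, it can set $Z$ to zero.

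Call one of $Z_1,Z_2$ the accumulator, with value $y$, and the other the spare. By setting the spare and exchanging the two names, we can replace $y$ by $\lambda-y$, or by $-y-V$, where $V$ is the value of some $X_i$ or $Y_i$. Repeating these steps, we can add to $y$ any affine function with integer coefficients of the values of the $X_i$ and $Y_i$.

\emph{Binary choices.} Suppose that the spare $Z$ has just been set to zero, and that all working registers other than $G$ have values in $[-\Lambda',\Lambda']$ for some rational $\Lambda'>0$. Apply $\pick(Z,3\Lambda'\alpha^{-2m})$. Then test that the pivot and every working register other than $G$ have value at least $-\Lambda'$. By Lemma~\ref{lem:exact}, the subtraction is not made from a keeper. By the tests, it is made from $Z$ or from $G$. Thus, $Z$ gets the value $0$ or $3\Lambda'$, both are possible, and no other register except $G$ changes.

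\emph{Disjunctions.} Let $f_1,\dots,f_J$ be affine functions as above, known to satisfy $|f_j|\leq\Lambda$. Suppose that the rational number $\Lambda>0$ also bounds the absolute values of the $X_i$ and $Y_i$. Put $\Gamma_0=0$ and $\Gamma_j=3(\Lambda+\Gamma_{j-1})$. Set the accumulator to zero, and do the following for $j=1,\dots,J$:
\begin{itemize}
\item Add $f_j$ to the accumulator and set the spare to zero.
\item If $j<J$, give the spare a value $s_j\in\{0,\Gamma_j\}$ by a binary choice with $\Lambda'=\Lambda+\Gamma_{j-1}$.
\item Check that the accumulator and the spare have a nonnegative sum.
\item If $j<J$, exchange the two names and replace the accumulator $s_j$ by $\Gamma_j-s_j$.
\end{itemize}
Put $s_0=s_J=0$. At the $j$th check, the accumulator is $f_j+\Gamma_{j-1}-s_{j-1}$, so the bound needed for the binary choice holds. The checks read
\begin{align}
f_j+(\Gamma_{j-1}-s_{j-1})+s_j\geq0, \qquad j=1,\dots,J
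\end{align}
If every $f_j$ is negative, they force $s_j=\Gamma_j$ successively for $j<J$, and the last check fails. If $f_k\geq0$, they all hold with $s_j=\Gamma_j$ for $j<k$ and $s_j=0$ for $j\geq k$. Hence, the operation can be completed exactly when some $f_j$ is nonnegative.

We now assemble Step 2. It first checks that the values of the $X_i$ and $Y_i$ lie in a box large enough to admit all $(v,v')\in F$. After clearing denominators, each inequality defining $F$ has the form $f\geq0$ with $f$ as above, and the box gives a common bound $\Lambda$. By distributivity, membership in a finite union of polyhedra is a conjunction of finitely many disjunctions of these inequalities. Step 2 performs each of them. It can therefore be completed only if $(v,v')\in F$.

Conversely, let $(v,v')\in F$. In Step 1, choose $K_i=\alpha^2v_i'$ and $K_0=-\sum_{i\geq1}K_i$. Then $\sigma=0$ and $P=0$, so Step 2 can be completed as described. In Steps 3 and 4, let every move empty its first register. All tests then hold, and both sweeps have $p=s=0$. For each outcome of the finitely many binary choices, every register content in this execution is a computable affine function of $(v,v')$. Since $F$ is bounded, this gives $B$.
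\end{Proof}

\subsection{Undecidability and Non-Cyclic Optimal Schedules}
Combining the lemmas gives the universality theorem.

\begin{theorem} \label{thm:universal}
Let $d\geq1$ and $M\geq3d+5$, and let $\alpha\geq20M(M+1)$ be rational. From any relation $F$ in dimension $d$, one can compute a critically loaded instance with these $M$ and $\alpha$, and a rational number $q$, such that:
\begin{enumerate}
\item[(a)] $\Delta^*\geq q$, with equality if and only if $F$ has an orbit. In the case of equality, some schedule attains $q$.
\item[(b)] Some cyclic schedule with length $L$ attains $q$ if and only if $F$ has an orbit with period $L$.
\end{enumerate}
\end{theorem}
\begin{Proof}
Take the program and the bound $B$ from Lemma~\ref{lem:verify}, and enlarge $B$ so that it bounds the constants of the program. Apply Lemma~\ref{lem:windows}, and put $H=M(M+1)$ and $q=(H+\bar g)/M$.

An orbit gives a run with $S=0$ whose registers stay in $[-B,B]$. By Lemmas~\ref{lem:windows}(a) and \ref{lem:loss}(a), it gives a schedule with $\Delta\leq q$. If the orbit has period $L$, we repeat the same $L$ executions, and the schedule is cyclic with length $L$.

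Conversely, let $\Delta^*\leq q$. Apply Lemma~\ref{lem:loss}(b) with $H'=M\Delta^*-\bar g$, which lies in $[0,H]$. By Lemma~\ref{lem:windows}(b), we obtain a run with $\delta S\leq H'-H\leq0$. Lemma~\ref{lem:exact} gives $S=0$, so $H'=H$ and $\Delta^*=q$. By the same lemma, every execution of the run ends in a code. By Lemma~\ref{lem:verify}, the encoded vectors form an orbit. If a cyclic schedule with length $L$ attains $q$, we use Lemma~\ref{lem:loss}(c) instead. The ages then have period $LT$, and by (\ref{encoding}), the orbit has period $L$.
\end{Proof}

We now choose particular relations. We use the following theorem of Hooper \cite{Hooper}: no algorithm decides whether a given deterministic one-tape Turing machine has a configuration, with arbitrary contents on its two-way infinite tape, from which it never halts.

\begin{theorem} \label{thm:main}
Fix $M$ and a rational $\alpha\geq20M(M+1)$, and consider critically loaded instances with these parameters.
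\begin{enumerate}
\item[(a)] If $M\geq11$, it is undecidable, given an instance and a rational $q$, whether $\Delta^*\leq q$. The same holds for the existence of a schedule with $\Delta\leq q$.
\item[(b)] If $M\geq8$, some instance has finite $\Delta^*$ and an optimal schedule, but no optimal cyclic schedule.
\item[(c)] If $M\geq14$, it is undecidable whether an instance has an optimal cyclic schedule. Among instances that have one, its least length is not bounded by any computable function of the instance.
\end{enumerate}
\end{theorem}
\begin{Proof}
(a) We use the standard encoding of a tape by two real numbers \cite{Moore,Blondel}. Let a Turing machine have integer states and symbols $0,\dots,D-1$, and put $\beta=1/(2D)$. For each rule that reads $s$ in state $p$, writes $s'$, enters state $p'$ and moves right, let $F_1$ contain the pairs
\begin{align}
v=\big(u,\ p+\beta(s+w)\big), \qquad v'=\big(\beta(s'+u),\ p'+w\big)
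\end{align}
for all $u,w\in[0,\frac12]$. For each such rule that moves left, and each symbol $r$, let $F_1$ contain
\begin{align}
v=\big(\beta(r+u),\ p+\beta(s+w)\big), \qquad v'=\big(u,\ p'+\beta(r+\beta(s'+w))\big)
\end{align}
for all $u,w\in[0,\frac12]$. We may assume that there is at least one rule, so $F_1$ is a relation in dimension two.

Encode a symbol sequence $s_1,s_2,\dots$ by $\sum_js_j\beta^j\in[0,\frac12]$. Encode a configuration by $(u,p+w)$, where $p$ is the state, $u$ encodes the tape to the left of the head read leftward, and $w$ encodes the rest read rightward. A computation that never halts then gives an orbit.

For the converse, we assign a symbol sequence $\omega(u)$ to every $u\in[0,\frac12]$. If $u=\beta(s+w)$ for a symbol $s$ and some $w\in[0,\frac12]$, then $s$ and $w$ are unique, and $\omega(u)$ is $s$ followed by $\omega(w)$. Otherwise, $\omega(u)$ consists of zeros. Decode $(u,p+w)$ as the configuration with state $p$ and half tapes $\omega(u)$ and $\omega(w)$. Every pair in $F_1$ decodes to a configuration and its successor, so an orbit gives a computation that never halts. The claim follows from Hooper's theorem and Theorem~\ref{thm:universal}(a) with $d=2$.

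(b) Following \cite{Kari}, let
\begin{align}
F_2=\big\{(v,2v):1\leq v\leq\tfrac32\big\}\cup\big\{(v,\tfrac23v):\tfrac32\leq v\leq3\big\} \label{rotation}
\end{align}
Every point of $[1,3]$ has a successor in $[1,3]$, so orbits exist. An orbit with period $L\geq1$ would give $2^L=3^j$ for some integer $j$, which is impossible. Apply Theorem~\ref{thm:universal} with $d=1$.

(c) Take a Turing machine with blank symbol $0$ and initial state $p_0$. Define a relation in dimension three that follows $F_1$ in the first two coordinates and $F_2$ in the third. Add \emph{reset} pairs that lead from $(u,p+\beta(s+w),y)$ to $(0,p_0,1)$, for all $u,w\in[0,\frac12]$, $y\in[1,3]$, and all $(p,s)$ on which the machine halts. There is always an orbit from $(0,p_0,1)$, so $\Delta^*=q$.

By part (b), a periodic orbit must contain a reset. Between two resets, it decodes to the complete computation of the machine on a blank tape. Conversely, a halting computation followed by a reset can be repeated. Thus, a periodic orbit exists exactly when the machine halts on a blank tape, and every period then exceeds the running time. By Theorem~\ref{thm:universal}(b) with $d=3$, either a decision procedure or a computable bound would solve the halting problem.
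\end{Proof}

Theorems~\ref{thm:universal} and \ref{thm:main} remain true if $N$ bounds only the long-run average number of periods per session. In the proof of Lemma~\ref{lem:loss}(b), we then make the $k$th cut so that the next $n$ sessions contain at most $nN$ periods for every $n\leq k$. Such cuts exist arbitrarily late, since otherwise consecutive violating blocks would give an average of at least $N+1/k$. The limit has at most $nN$ periods in its first $n$ sessions, for every $n$. The proof of Lemma~\ref{lem:windows}(b) shows that each session needs at least $N$, so each has exactly $N$. The same count applies to one cycle of a cyclic schedule.

\subsection{Approximately Optimal Schedules}
Finally, we show that only exact optimization is out of reach. The next theorem holds for every $M$ and $\alpha>0$, and at any load. Let $C$ be the smaller of $T_c$ and the total length of the $N$ longest windows in a session (all of them, if there are fewer than $N$).

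\begin{theorem} \label{thm:approx}
If $RC<MT$, then $\Delta^*=\infty$. Otherwise, $\Delta^*\leq MT$, and for every rational $\epsilon\in(0,T]$, one can compute a cyclic schedule and a rational number $\mu$ with $\Delta\leq\mu\leq\Delta^*+\epsilon$. For a fixed instance, the length of this schedule is $O(\epsilon^{-M})$.
\end{theorem}
\begin{Proof}
A session has at most $C$ units of update time, so the total age grows by at least $MT-RC$ per session. This proves the first claim. If $RC\geq MT$, give $C$ units in each session to a single source, taking the sources in turn. Then $t-RC_i(t)$ does not increase over any interval of length $MT$, and (\ref{age}) gives $a_i(t)\leq MT$.

\emph{Rounding.} Choose a rational $\theta=\Theta(\epsilon)$ with $2R(N+1)\theta\leq\epsilon/3$, such that $T$, $T_c$ and all window endpoints are multiples of $\theta$. Take the first $n$ sessions of a schedule with $\Delta<\Delta^*+\epsilon/3$, where $n$ is large. Consider two families of sets of periods. The first consists of the single periods, the periods of each window, and the periods of each session. The second consists of the initial segments of the periods of each source. Each family is laminar, i.e., any two of its sets are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular \cite[Ch.~41]{Schrijver}. We can therefore round all durations to multiples of $\theta$ so that the total of every set is rounded up or down, and is unchanged if it is already a multiple.

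For each period, also round down the idle time that precedes it in its window. The new periods fit in their windows without overlap and respect $T_c$. Each start time $t_j$ moves by at most $N\theta$. Now $C_i(t)$ is the minimum of the total update time of source $i$ and the quantities $D_j+(t-t_j)^+$, where $j$ ranges over the periods of source $i$ and $D_j$ is its update time before period $j$. Hence, $C_i(t)$ changes by at most $(N+1)\theta$. By (\ref{age}), every age changes by at most $\epsilon/3$.

\emph{Extracting a cycle.} Let $\nu$ be the denominator of $\alpha$. Form a directed graph whose vertices are the age vectors with entries in $(\theta/\nu)\mathbb{Z}_{\geq0}$. Each one-session schedule with endpoints in $\theta\mathbb{Z}$ gives an edge out of each vertex, weighted by the average age during that session. The rounded schedule is a walk of $n$ edges with mean weight at most $\Delta^*+2\epsilon/3$.

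Call an edge \emph{light} if its weight is at most $4MT$. Since ages grow at rate at most one, a light edge ends at a vertex with total age at most $M(4MT+T)$. There are $V=O(\epsilon^{-M})$ such vertices, so a simple path or cycle has at most $V$ light edges. Decompose the walk into simple cycles and one simple path, and note that $\Delta^*+\epsilon\leq2MT$. If every cycle had mean weight above $\Delta^*+\epsilon$, the walk would have weight at least $(n-V)(\Delta^*+\epsilon)$, which is false for large $n$. Thus, some simple cycle has mean weight at most $\Delta^*+\epsilon$. At least half of its edges are light, so its length is at most $2V$.

We search the finitely many closed walks of length at most $2V$ through these $V$ vertices, and take one with the least mean weight $\mu$. By monotonicity, repeating its sessions from zero initial ages gives $\Delta\leq\mu$.
\end{Proof}

\section{Numerical Results}
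We illustrate the construction with three examples that can be checked by hand. The first two use $\alpha=3$ to keep the numbers small. A large $\alpha$ is needed only in Lemma~\ref{lem:windows}, to place the windows and to force the assignment of sources to them.

In the first example, two sources share the window $[0,2]$. Their ages at time zero are $3+e$ and $5$, where $|e|\leq1$. We update the first source until its age is zero, which takes time $1+e/3$, and give the rest of the window to the second. At time $2$, the ages are $1-e/3$ and $3+4e/3$. The deviation $e$ has become $-e/\alpha$, and $e/\kappa$ has been passed to the second source. This is a $\pour$ that holds with equality.

In the second example, we sweep three registers with contents $(3,-6,3)$, starting from an empty pivot. The pivot takes the values $4$, $-4$ and $0$, and the registers become $(-1,2,-1)$. If any of the three updates stops early, the pivot ends below zero and the last test fails. In the schedule, the pivot's source would then reach age zero before its window ends. By (\ref{conservation}), this loss would raise the total age forever.

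In the third example, we take $M=8$, $\alpha=1440$ and the relation (\ref{rotation}). In the lossless schedule given by the orbit from $1$, the source that plays $X_1$ ends successive sessions with its nominal age plus $\delta$ times
\begin{align}
1,\ 2,\ \tfrac43,\ \tfrac83,\ \tfrac{16}{9},\ \tfrac{32}{27},\ \tfrac{64}{27},\ \dots
\end{align}
The base-3 logarithms of these numbers are the fractional parts of $n\log_32$. Thus, these ages are dense in an interval, although all sessions have the same windows.

\section{Conclusion and Future Directions}
We studied identical sources that share one receiver with recurring update windows. With hard updates, one session determines an optimal schedule. With linearly decaying soft updates and $\alpha\geq20M(M+1)$, the windows can make optimal schedules carry out arbitrary computations. As a result, cyclic schedules can fail to be optimal for eight sources, and exact minimization is undecidable for eleven. The explicit solution of \cite{BU} therefore has no algorithmic counterpart that covers this setting exactly, while approximation remains possible.

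Several cases are not covered by our negative results. We do not know the least number of sources for which the problem is undecidable, and our construction says nothing about a single source or a finite horizon. The argument also relies on critical load and on a large decay rate. It would be useful to know whether a fixed amount of spare update time restores optimal cyclic schedules. The exponential decay model of \cite{BU} has no conservation law like (\ref{conservation}) and needs a different approach.

\end{document}
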